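\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{Competitive Search with a Faulty Satnav on Networks: An Entropy Threshold for Probability Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a race to a treasure on a network, $n\geq2$ Searchers consult the same fixed pointers, each correct with probability $p\in(1/2,1)$. Each Searcher chooses the probability $q$ of following them. Alpern and Broom showed that on a star the equilibrium $q$ exceeds $p$ and tends to $p$ as $n$ grows, which is \textit{probability matching}. We ask how large a crowd this takes on a long journey. Our networks have unit edges, bounded degrees and a unique shortest route, whose length tends to infinity. The results describe all but a vanishing fraction of the Searchers in every Nash equilibrium. Let $\log N$ be the entropy of the pointers on the route, and let $n=N^{\gamma+o(1)}$. If $\gamma>1$ the Searchers probability match on every such network. On trees with $p$ close enough to $1$, they do so if and only if $\gamma\geq1$. Below this threshold they trust \textit{less} than $p$, and $1-q$ is within constant factors of $(1-p)^{(1+\gamma)/2}$. Matching for $\gamma>1$, and the power law when $n\rightarrow\infty$, persist if trust may depend on time.
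\end{abstract}

\section{Introduction}

We study a race among $n$ Searchers who leave a node $I$ of a network together, looking for a treasure at a node $H$. Those who get there first share it. They navigate by the \textit{faulty satnav} of Alpern (2023). Each branch node carries a pointer, which shows the shortest way to $H$ with probability $p$, the \textit{reliability}. The pointers are set once and are the same for everybody. A Searcher's strategy is her \textit{trust} $q$, the probability with which she obeys a pointer each time she meets one.

Alpern and Broom (2026) solved this game on a star, where there is one pointer. They found a unique symmetric equilibrium trust, which exceeds $p$, increases with the number of rays, and tends to $p$ as $n\rightarrow\infty$. So competition can make \textit{probability matching}, $q=p$, a rational choice. They left open the extension to trees and the case of trust that changes during the search.

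Most of the difficulty lies in the length of the journey. On a fixed network, a large enough crowd contains someone who walks straight to $H$, and only such walks matter. When the route is long, even an enormous crowd may contain nobody who does this. The winner is then a Searcher who makes many mistakes and recovers from them unusually quickly.

We show that the size of the crowd should be measured against the entropy of the advice. Suppose that the shortest route has $d$ edges, and that $k_{i}$ wrong edges leave its $i$th node. Define $N$ by
\begin{equation}\label{N}
\log N=\sum_{i=1}^{d}\left(p\log\frac{1}{p}+(1-p)\log\frac{k_{i}}{1-p}\right).
\end{equation}
Roughly, $N$ is the number of typical settings of the pointers along the route. For example, a line with $d=100$ and $p=0.99$ has $N\approx270$. We fix $p\in(1/2,1)$ and a bound on the degrees, take unit edge lengths, and let $d\rightarrow\infty$ with $\log n/\log N\rightarrow\gamma$.

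Our main result, Theorem \ref{sharp}, says that on trees, for $p$ close enough to $1$,
\begin{center}
\textit{probability matching is the equilibrium behavior if and only if $\gamma\geq1$.}
\end{center}
For $\gamma<1$ the Searchers \textit{undermatch}, meaning that their trust stays below $p$. This is the opposite of their behavior on a star. Under the same assumptions Theorem \ref{power} gives the size of the effect. For $0\leq\gamma\leq1$,
\begin{equation}\label{law}
1-q\ \asymp\ (1-p)^{(1+\gamma)/2},
\end{equation}
with constant factors that depend only on the degree bound. The trees need have no symmetry, and their dead ends may be arbitrarily deep. The conclusions apply to all but a vanishing fraction of the Searchers in every Nash equilibrium, including mixed and asymmetric ones.

Our first result, Theorem \ref{match}, is not confined to trees or to high reliability. It shows that a crowd of size $Ne^{O(\sqrt{d})}$ is enough for matching whenever the shortest route is unique. At the other extreme, Theorem \ref{root} finds the exact limiting trust for $\gamma=0$, which includes every fixed $n\geq2$. It assumes a tree whose branch nodes have a common degree, with either high reliability or dead ends of bounded depth. Finally, Theorem \ref{time} shows that matching above the threshold, and the law (\ref{law}) when $n\rightarrow\infty$, remain true if trust can be varied freely over time.

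The intuition for (\ref{law}) is as follows. The route has about $(1-p)d$ wrong pointers, and each holds a Searcher until she disobeys it. She escapes from one within $\tau$ steps with probability of order $(1-q)\tau$, when this is small. The luckiest of $N^{\gamma}$ Searchers enjoys an event of probability about $(1-p)^{\gamma}$ at each wrong pointer, so she loses time of order $(1-p)^{1+\gamma}d/(1-q)$ at them. She also loses time of order $(1-q)d$ by disobeying correct pointers. The two losses balance at (\ref{law}).

\section{Literature Review}

We first discuss work on search and then work on probability matching.

\subsection{Literature on Competitive Search}

Games in which Searchers compete to find one object go back to Nakai (1986). Duvocelle et al (2022) treat a moving target, and Alpern and Howard (2017) give a general theory of winner-take-all games. Recently Nakajima (2026) analyzed a one-round search of boxes with a shared prize, and Wolfe and Plotkin (2026) studied the exploration rates of two foragers on a line. The work closest to ours is that of Alpern and Broom (2026), whose game we adopt.

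The pointer model grew out of the study of ant trails by Fonio et al (2016). For one Searcher on a tree, Boczkowski et al (2021) found noise thresholds for efficient search, including search by following pointers with a fixed probability. Alpern (2023) showed that if all branch nodes of a tree have degree $k+1$, a lone Searcher minimizes her expected time with the trust
\begin{equation}\label{qhat}
\hat{q}=\frac{\sqrt{p}}{\sqrt{p}+\sqrt{k(1-p)}}.
\end{equation}
We call this the \textit{square-root rule}. Our formula (\ref{mean}) for mean delays is a form of the recursion used in those two papers.

A Searcher performs a random walk in a random environment. We estimate her chance of an early arrival by factorizing the Laplace transform of the hitting time and changing measure. This is the method of Comets et al (2000) for walks on the integers, whose large deviations were first obtained by Greven and den Hollander (1994). We prove the versions we need. The fastest of many walkers on a network has been studied by Lawley (2020) and Karamched (2026), in models without strategic choice.

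\subsection{Literature on Probability Matching}

Matching is known to be optimal, or an equilibrium, in several settings. These include the ideal free distribution of Fretwell and Lucas (1969), the proportional betting of Kelly (1956), and evolution under a common risk (Brennan and Lo, 2011). Bell and Cover (1980) showed that maximizing expected log wealth also has a competitive justification. The likelihood ratio comparison in our Theorem \ref{match} is in this tradition. The deviation argument in Lemma \ref{game}(ii) is of a kind familiar from price of anarchy bounds (Roughgarden, 2015).

In experiments, choices are often less extreme than matching predicts. Baum (1974) describes this undermatching by a power law with exponent below one. Equation (\ref{law}) has a similar form, with the exponent determined by the number of competitors.

\section{Competitive Search on Networks}

A \textit{network} is a finite connected simple graph with unit edges and degrees at most $\Delta$. We assume that $I$ is not a leaf and that there is a unique shortest path $I=v_{1},\dots,v_{d},H$. We call it the \textit{route}, and call $v_{1},\dots,v_{d}$ the route nodes.

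A branch node $v\neq H$ has degree $k_{v}+1\geq2$. Its pointer shows the correct edge with probability $p$, and each other edge with probability $(1-p)/k_{v}$. (If a node off the route has several correct edges, any convention will do.) The pointers are independent, and $\omega$ denotes their configuration. A Searcher who disobeys a pointer takes one of the other edges uniformly at random. At a leaf she turns back. Given $\omega$, the Searchers move independently. Throughout, $1/2<p<1$ and $n\geq2$, and we write
\[
\eps=1-p,\qquad\delta=1-q,\qquad K(x,q)=x\log\frac{x}{q}+(1-x)\log\frac{1-x}{1-q}.
\]
We use the standard bounds $2(x-q)^{2}\leq K(x,q)\leq(x-q)^{2}/(q(1-q))$. From (\ref{N}), $\eps\log(1/\eps)\leq(\log N)/d\leq\log\Delta$.

Let $T$ be the time at which a given Searcher reaches $H$, and let $M$ be the least of the $n$ arrival times. Probability and expectation for trust $q$, given the pointers, are written $P_{q}^{\omega}$ and $E_{q}^{\omega}$. The symbols $P$ and $E$ also average over the pointers. If nobody arrives, nobody is paid.

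The game may be played with or without a deadline, at least $d$, after which arrivals do not count. Our results cover every equilibrium of either version. With a deadline the payoffs are polynomials in the trusts, so an equilibrium exists: Glicksberg (1952) proved that continuous games with compact strategy sets have mixed equilibria.

\medskip
\noindent\textbf{Definition}: An \textit{equilibrium} is a list $\mu_{1},\dots,\mu_{n}$ of distributions on $[0,1]$, from which the Searchers independently draw their trusts at the start, such that nobody can raise her expected share by changing her distribution. The \textit{equilibrium trust} $\bar{q}$ is the trust of a uniformly chosen Searcher, so its law is $(\mu_{1}+\dots+\mu_{n})/n$.
\medskip

In a symmetric pure equilibrium $\bar{q}$ is just the common trust. Let $R_{i}$ be the payoff of Searcher $i$. For a Borel set $B$, let $W(B)$ be the expected part of the treasure won by Searchers whose trusts lie in $B$. Almost every trust used by $i$ earns $R_{i}$, so
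\begin{equation}\label{W}
W(B)=\sum_{i}\mu_{i}(B)R_{i}.
\end{equation}
The next lemma says that most Searchers behave as the winners do, and that the race ends about as soon as any one trust would allow.

\begin{lemma}\label{game}
Every equilibrium has the following properties.

(i) For every Borel set $B$, $P(\bar{q}\in B)\leq2(1-W(B^{c}))$.

(ii) For every trust $r$, every $t$ within the deadline and every $y>0$,
\[
P(M>t)\leq P\left(nP_{r}^{\omega}(T\leq t)<y\right)+1/y.
\]
\end{lemma}

\begin{proof}
Put $\sigma=\sum_{i}R_{i}\leq1$. Part (i) is trivial if $\sigma=0$, so suppose $\sigma>0$ and choose $j$ with $R_{j}\geq\sigma/n$. Let another Searcher $i$ switch to $\mu_{j}$. Then $i$ and $j$ have equal payoffs. In every outcome their combined share is at least what $j$ would get if $i$ were absent, and this has mean at least $R_{j}$. Hence $R_{i}\geq\sigma/(2n)$ for all $i$. By (\ref{W}),
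\[
\frac{\sigma}{2}P(\bar{q}\in B)\leq W(B)=\sigma-W(B^{c})\leq\sigma(1-W(B^{c})).
\]

For (ii), some Searcher has payoff at most $1/n$. If she switches to $r$, she wins outright whenever she arrives by time $t$ and no rival does. So $E[P_{r}^{\omega}(T\leq t)\mathbf{1}_{M>t}]\leq1/n$, which gives the result.
\end{proof}

\subsection{Searchers Probability Match Above the Entropy Threshold}

We begin with a bound that is uniform over all networks, including those with cycles.

\begin{theorem}\label{match}
For every $\eta\in(0,1)$ there is a constant $A=A(\eta,p,\Delta)$ such that, on every network with $n\geq Ne^{A\sqrt{d}}$, every equilibrium satisfies
\[
P\left(|\bar{q}-p|>A/\sqrt{d}\right)\leq\eta.
\]
\end{theorem}

\begin{proof}
Put $y=22/\eta$ and $B=\{q:|q-p|>A/\sqrt{d}\}$. Let $\hat{p}$ be the fraction of route pointers that are correct, and let $\pi_{q}=P_{q}^{\omega}(T=d)$. This is a product over the route, with a factor $q$ at each correct pointer and $\delta/k_{v}$ at each wrong one. Therefore
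\begin{equation}\label{ratio}
\log(\pi_{q}/\pi_{p})=d\left(K(\hat{p},p)-K(\hat{p},q)\right).
\end{equation}
Also $\log\pi_{p}$ has mean $-\log N$ and variance at most $d\log^{2}(\Delta/\eps)$.

Let $X$ be the number of Searchers who arrive at time $d$, and $X_{B}$ the number of these with trust in $B$. Let $\Lambda$ and $\Lambda_{B}$ be their means given $\omega$. By Jensen's inequality, a Searcher who switches to $p$ earns at least $E[\pi_{p}/(1+\Lambda)]$. So this expectation is at most $1/n$. By the inequalities of Markov and Chebyshev, outside an event of probability at most $3/y$ we have
\begin{equation}\label{good}
n\pi_{p}\leq y(1+\Lambda),\qquad|\log(N\pi_{p})|\leq\sqrt{yd}\,\log(\Delta/\eps),\qquad|\hat{p}-p|\leq\sqrt{y/d}.
\end{equation}

Fix $\omega$ satisfying (\ref{good}), and take $A$ large in terms of $y,p,\Delta$. Then $n\pi_{p}\geq2y^{2}$, so that $\Lambda\geq y$ and $n\pi_{p}\leq2y\Lambda$. For $q\in B$, the right side of (\ref{ratio}) is at most
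\[
\frac{y}{p\eps}-2(A-\sqrt{y})^{2}\leq-2\log y.
\]
Hence $\Lambda_{B}\leq n\pi_{p}/y^{2}\leq2\Lambda/y$.

The part of the treasure not won by trusts in $B^{c}$ is at most $\mathbf{1}_{X<\Lambda/2}+2X_{B}/\Lambda$. Given $\omega$, the count $X$ is a sum of independent indicators, so this bound has conditional mean at most $4/\Lambda+4/y\leq8/y$. Thus $1-W(B^{c})\leq11/y$, and Lemma \ref{game}(i) finishes the proof.
\end{proof}

\subsection{On Long Trees, the Game Reduces to an Optimization Problem}

To treat smaller crowds we turn to trees.

\medskip
\noindent\textbf{Definition}: A \textit{tree sequence with exponent} $\gamma\in[0,\infty]$ is a sequence of games on trees, with an equilibrium chosen in each, such that $p$ and $\Delta$ are fixed, $d\rightarrow\infty$ and $\log n/\log N\rightarrow\gamma$. If there are deadlines, their ratio to $d$ tends to infinity.
\medskip

Root the tree at $H$, and call a step away from $H$ a \textit{back step}. Let $0<q<1$. For a walk started at $v\neq H$, let $S_{v}$ count the back steps made before it reaches the parent of $v$. Then
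\[
T=d+2S,\qquad S=S_{v_{1}}+\dots+S_{v_{d}},
\]
where the summands are independent given $\omega$. We call $S$ the \textit{delay}, and write $\Av$ for an average over the $d$ route nodes.

Let $\alpha_{v}$ be the probability of stepping from $v$ to its parent, and $b_{vz}$ that of stepping to a child $z$. Thus $\alpha_{v}$ is $q$ at a correct pointer, $\delta/k_{v}$ at a wrong one, and $1$ at a leaf. For $\lambda>0$ put
\[
w=e^{-\lambda},\qquad s=1-w,\qquad\phi_{v}=E_{q}^{\omega}w^{S_{v}},\qquad g_{v}=\sum_{z}b_{vz}\phi_{z}.
\]
Note that $\phi_{v}\geq\alpha_{v}\geq q\delta/\Delta$, and that $\phi_{z}$ is independent of the pointer at the parent of $z$. Conditioning on the first step gives $\phi_{v}=\alpha_{v}+wg_{v}\phi_{v}$, that is,
\begin{equation}\label{rec}
\frac{1}{\phi_{v}}=\frac{1-wg_{v}}{\alpha_{v}}=1+\sum_{z}\frac{b_{vz}}{\alpha_{v}}(1-w\phi_{z}).
\end{equation}
Define
\[
\ell_{d}(q,\lambda)=-\frac{1}{d}\log E_{q}^{\omega}e^{-\lambda S}=-\Av\log\phi_{v},\qquad L_{d}=E\ell_{d}.
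\]
By (\ref{N}) and (\ref{rec}),
\begin{equation}\label{Ld}
L_{d}(q,\lambda)=\frac{\log N}{d}+K(p,q)+\Av E\log(1-wg_{v}).
\end{equation}

\begin{lemma}\label{limit}
Every tree sequence has a subsequence with the following properties. The number $n$ is constant or tends to infinity, $(\log N)/d$ has a limit $h$, and $L_{d}$ converges locally uniformly on $(0,1)\times(0,\infty)$ to a continuous function $L$. Moreover $\ell_{d}\rightarrow L$ locally uniformly in probability.
\end{lemma}

\begin{proof}
The truncation $E_{q}^{\omega}[w^{S_{v}};S_{v}\leq\nu]$ is at least $\alpha_{v}$ and is within $w^{\nu}$ of $\phi_{v}$. It is a polynomial in $q$ and $w$, determined by the degrees and pointers within distance $\nu$ of $v$. For each $\nu$ only finitely many such polynomials occur. So the functions $\log\phi_{v}$ form a locally bounded, equicontinuous family, and the Arzel\`{a}--Ascoli theorem gives $L$.

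Truncations at route nodes more than $2\nu$ apart are independent. Applying Chebyshev's inequality and letting $\nu\rightarrow\infty$, we get $\ell_{d}-L_{d}\rightarrow0$ in probability at each point. Equicontinuity makes this locally uniform.
\end{proof}

The limits and constants in our theorems do not depend on the subsequence. It is therefore enough to prove them along subsequences of this kind, and we do so from now on. The function $L$ is nonnegative and nondecreasing in $\lambda$. Since $(q\delta/\Delta)^{2}\leq g_{v}\leq1$ at route nodes, (\ref{Ld}) gives
\begin{equation}\label{bounds}
h+K(p,q)+\log s\ \leq\ L(q,\lambda)\ \leq\ h+K(p,q)-w(q\delta/\Delta)^{2}.
\end{equation}

Suppose that $\gamma\leq1$, and put $\beta=\gamma h=\lim(\log n)/d$. For $\beta'\geq0$ define
\[
D(q,\beta')=\sup_{\lambda>0}\frac{L(q,\lambda)-\beta'}{\lambda}\in[0,\infty].
\]
Informally, this is the delay per edge of the fastest of $e^{\beta'd}$ Searchers with trust $q$. Let
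\[
a^{\ast}=\begin{cases}\inf\{D(r,\beta'):0<r<1,\ 0\leq\beta'<\beta\}&\text{if }\beta>0,\\ \inf\{D(r,0):0<r<1\}&\text{if }\beta=0,\end{cases}
\]
and set
\[
F_{a}=\{q\in(0,1):D(q,\beta)\leq a\},\qquad F=F_{a^{\ast}}.
\]
Every point of $F$ minimizes $D(\cdot,\beta)$. For finite $a$ the set $F_{a}$ is compact. Indeed $D(\cdot,\beta)$ is lower semicontinuous, and by (\ref{bounds}) it tends to infinity at $0$ and $1$.

When $\beta=0$ we also need a law of large numbers. At a branch node, the sum $\sum_{z}b_{vz}/\alpha_{v}$ has mean $\rho_{k_{v}}(q)$, where
\[
\rho_{k}(q)=\frac{p}{q}+\frac{k\eps}{1-q}-1,
\]
and its terms have equal means. Let $S_{v}^{\nu}$ count those back steps in $S_{v}$ that end within distance $\nu$ of $v$. Before reaching the parent of a node $x$, a walk from $x$ steps to the child $z$ an expected $b_{xz}/\alpha_{x}$ times. Since the pointers are independent,
\begin{equation}\label{mean}
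ES_{v}^{\nu}=\sum_{z}\ \prod_{x}\frac{\rho_{k_{x}}(q)}{k_{x}}.
\end{equation}
Here $z$ runs over the descendants of $v$ at distances $1,\dots,\nu$, and $x$ runs along the path from $v$ to the parent of $z$.

Call a trust \textit{tame} if $E(S_{v}-S_{v}^{\nu})\rightarrow0$ as $\nu\rightarrow\infty$, uniformly over a neighborhood of that trust and over all route nodes of all trees in the sequence. The tame trusts form an open set. In (\ref{mean}) the descendants at distance $j$ contribute at most $(\max_{x}\rho_{k_{x}}(q))^{j}$. So $q$ is tame if $\rho_{k}(q)<1$ for every $k$ that occurs.

\begin{lemma}\label{lln}
For all $q\in(0,1)$ and all $\nu$, $D(q,0)\geq\limsup\Av ES_{v}^{\nu}$. On the set of tame trusts, $D(\cdot,0)$ is finite and continuous, and $E|S/d-D(q,0)|\rightarrow0$ locally uniformly.
\end{lemma}

\begin{proof}
Given $\omega$, the law of $S_{v}^{\nu}$ depends only on the tree and pointers within distance $\nu$ of $v$. So its second moment has a bound $C_{\nu}$ that is locally uniform in $q$. Using $-\log\phi_{v}\geq1-\phi_{v}$ on the left and Jensen's inequality on the right, we get
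\[
\Av ES_{v}^{\nu}-\lambda C_{\nu}\leq L_{d}(q,\lambda)/\lambda\leq ES/d.
\]
This proves the first claim. Near a tame trust it also shows that $L_{d}/\lambda\rightarrow ES/d$ as $\lambda\downarrow0$, uniformly in $d$ and $q$. Hence $ES/d$ converges locally uniformly to $\lim_{\lambda\downarrow0}L/\lambda=D(q,0)$, which is therefore finite and continuous. Finally, $\Av S_{v}^{\nu}$ has variance $O(1/d)$, because terms more than $2\nu$ apart are independent. Letting $\nu\rightarrow\infty$ gives the last claim.
\end{proof}

The next two results use the following condition, which we shall verify in each application:
\begin{equation}\label{cond}
a^{\ast}<\infty,\text{ and if }\beta=0\text{ then every trust in }F\text{ is tame.}
\end{equation}

\begin{lemma}\label{tails}
Assume $\gamma\leq1$ and (\ref{cond}). Let $a>a^{\ast}$ and $t=(1+2a)d$.

(i) If $U$ is an open set containing $F_{a}$, then $n\sup_{q\in[0,1]\setminus U}P_{q}^{\omega}(T\leq t)\rightarrow0$ in probability.

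(ii) If $n\rightarrow\infty$, there is a trust $r$ such that $nP_{r}^{\omega}(T\leq t)\rightarrow\infty$ in probability.
\end{lemma}

\begin{proof}
(i) With probability tending to one, the route has at least $\eps d/2$ correct pointers and at least $\eps d/2$ wrong ones. To arrive by time $t$, a Searcher must then obey and disobey at least $\eps d/2$ times each. This has probability at most $2^{t}\min(q,\delta)^{\eps d/2}$. For a small enough $\kappa>0$, the bound is below $e^{-(\beta+1)d}$ for all $q\notin[\kappa,1-\kappa]$.

For each $q$ in the compact set $[\kappa,1-\kappa]\setminus U$ there is a $\lambda$ with $L(q,\lambda)-\lambda a>\beta$. The same $\lambda$ works, with a uniform margin, near $q$. Markov's inequality gives
\[
P_{q}^{\omega}(S\leq ad)\leq\exp\left(-d(\ell_{d}(q,\lambda)-\lambda a)\right).
\]
A finite cover and Lemma \ref{limit} complete the proof of (i).

(ii) If $\beta=0$ then $F$ is nonempty by compactness, and any $r\in F$ works by Lemma \ref{lln}. Suppose $\beta>0$. Choose $r$, $\beta'<\beta$ and $a'$ with $D(r,\beta')<a'<a$. Then choose $\lambda_{0}>0$ with $\beta'+\lambda_{0}a'<\beta$.

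Write $\ell=\ell_{d}(r,\cdot)$. This function is smooth, concave, nondecreasing and nonnegative, with an upper bound that does not depend on $d$ or $\omega$. So there is a constant $\lambda_{1}>\lambda_{0}$ with $\ell'(\lambda_{1})<a'$. Let $\lambda$ be the least number in $[\lambda_{0},\lambda_{1}]$ with $\ell'(\lambda)\leq a'$. By Lemma \ref{limit}, $\ell(\lambda)\leq\beta'+\lambda a'+o(1)$ in probability. Either $\lambda=\lambda_{0}$ or $\ell'(\lambda)=a'$, and in both cases
\[
\ell(\lambda)-\lambda\ell'(\lambda)\leq\beta'+\lambda_{0}a'+o(1).
\]

Now reweight $P_{r}^{\omega}$ by the density $e^{-\lambda S+d\ell(\lambda)}$. The $S_{v}$ remain independent, and $S$ has mean $d\ell'(\lambda)\leq a'd$. The second moment of each $S_{v}$ is at most $\sup_{x\geq0}x^{2}e^{-\lambda_{0}x}/\alpha_{v}$, which is bounded. So $|S-d\ell'(\lambda)|=O(\sqrt{d})$ with reweighted probability at least $1/2$. Undoing the reweighting, we find for large $d$ that
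\[
P_{r}^{\omega}(S\leq ad)\geq\tfrac{1}{2}\exp\left(-d(\ell(\lambda)-\lambda\ell'(\lambda))-O(\sqrt{d})\right).
\]
Since $\beta'+\lambda_{0}a'<\beta$, this proves (ii).
\end{proof}

\begin{proposition}\label{select}
Assume $\gamma\leq1$ and (\ref{cond}). Then $P(\bar{q}\in U)\rightarrow1$ for every open set $U$ containing $F$.
\end{proposition}

\begin{proof}
By compactness there is an $a_{1}>a^{\ast}$ with $F_{a_{1}}\subset U$. Suppose first that $n\rightarrow\infty$, and put $t=(1+2a_{1})d$. By Lemmas \ref{game}(ii) and \ref{tails}(ii), someone arrives by time $t$ with probability tending to one. By Lemma \ref{tails}(i), the probability that a Searcher with trust outside $U$ does so tends to zero. Thus $W(U)\rightarrow1$, and Lemma \ref{game}(i) applies.

Now suppose that $n$ is constant, so $\beta=0$. Write $D(q)=D(q,0)$, and put $D(0)=D(1)=\infty$. Decrease $a_{1}$ so that all trusts in $F_{a_{1}}$ are tame. Let $q_{i}$ be the trust drawn by Searcher $i$. Passing to a further subsequence, we may assume that the laws of the $D(q_{i})$ converge weakly on $[0,\infty]$. Choose $a\in(a^{\ast},a_{1})$ that is not an atom of any limit law. Put $B=\{q:D(q)>a\}$ and $t=(1+2a)d$.

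Let $0<\zeta<a_{1}-a$. By Lemma \ref{lln}, $P(T\leq t)\rightarrow1$ uniformly over trusts with $D\leq a-\zeta$. The set $\{D<a+\zeta\}$ is open, so by Lemma \ref{tails}(i), $P(T\leq t)\rightarrow0$ uniformly outside it. Let $\zeta\downarrow0$. It follows that, with probability tending to one, the Searchers who arrive by time $t$ are exactly those whose trusts are outside $B$. Therefore
\[
W(B^{c})\geq1-\Pi-o(1),\qquad W(B)\leq\Pi+o(1),\qquad\text{where }\Pi=\prod_{i}\mu_{i}(B).
\]
On the other hand, Searcher $i$ can earn at least $\prod_{j\neq i}\mu_{j}(B)-o(1)$ by using a trust in $F$. So (\ref{W}) gives $W(B)\geq n\Pi-o(1)$. As $n\geq2$, we must have $\Pi\rightarrow0$. Hence $W(B^{c})\rightarrow1$, and Lemma \ref{game}(i) applies because $B^{c}\subset U$.
\end{proof}

\subsection{Small Crowds Use the Square-Root Rule}

Our first application is to crowds with $\log n=o(d)$. Here the Searchers end up behaving as if they were alone.

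\begin{theorem}\label{root}
Consider a tree sequence with $\gamma=0$ in which every branch node has degree $k+1$. Suppose either that $(\sqrt{p}+\sqrt{k\eps})^{2}<2$, or that all nodes lie within a fixed distance of the route. Then $\bar{q}$ converges in probability to the trust $\hat{q}$ of (\ref{qhat}).
\end{theorem}

\begin{proof}
The function $\rho_{k}$ has its unique minimum at $\hat{q}$, where it equals $(\sqrt{p}+\sqrt{k\eps})^{2}-1$. Under the first hypothesis this is less than $1$, so $\hat{q}$ is tame. In any case it is less than $k$, by the Cauchy--Schwarz inequality and $p\neq1/(k+1)$. Under the second hypothesis a route node has boundedly many descendants at each distance $j$, and each contributes $(\rho_{k}/k)^{j}$ to (\ref{mean}). So $\hat{q}$ is again tame.

Every term of (\ref{mean}) is smallest at $\hat{q}$, and the terms at distance one add up to $\rho_{k}(q)$. Applying Lemma \ref{lln} and letting $\nu\rightarrow\infty$, we obtain
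\[
D(q,0)\geq D(\hat{q},0)+\rho_{k}(q)-\rho_{k}(\hat{q}).
\]
Thus $F=\{\hat{q}\}$, condition (\ref{cond}) holds, and Proposition \ref{select} gives the result.
\end{proof}

The trust $\hat{q}$ is less than $p$ and decreases with $k$. Both properties are the reverse of those of the equilibrium on a star.

\subsection{Equilibrium Distrust is a Power of the Error Rate}

We now prove the law (\ref{law}), which covers the whole range from two Searchers to $N$ Searchers.

\begin{theorem}\label{power}
There are $p_{1}<1$ and $C>1$, depending only on $\Delta$, with the following property. For every tree sequence with $p\geq p_{1}$ and $0\leq\gamma\leq1$,
\[
P\left(C^{-1}(1-p)^{(1+\gamma)/2}<1-\bar{q}<C(1-p)^{(1+\gamma)/2}\right)\rightarrow1.
\]
\end{theorem}

\begin{proof}
Put $\theta=\eps^{(1+\gamma)/2}$ and $u=e^{-\beta/\eps}$. By (\ref{N}), $\eps\log(1/\eps)\leq h\leq\eps\log(e\Delta/\eps)$. Hence
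\begin{equation}\label{theta}
\eps\leq\theta\leq\sqrt{\eps},\qquad\frac{\theta^{2}}{e\Delta}\leq\eps u\leq\theta^{2}.
\end{equation}

We first bound $a^{\ast}$. Suppose that $\delta\leq1/2$ and that $E(1-w\phi_{z})\leq y$ for every $z$. The sum $\sum_{z}b_{vz}/\alpha_{v}$ is at most $2\delta$ at a correct pointer and at most $\Delta/\delta$ at a wrong one. Conditioning on the pointer at $v$ and applying Jensen's inequality to the logarithm of (\ref{rec}), we get
\begin{equation}\label{upper}
L(q,\lambda)\leq2\delta y+\eps\log(1+\Delta y/\delta).
\end{equation}
Take the trust with $\delta=4\Delta\theta$, which is at most $1/8$ for small $\eps$. For all $k<\Delta$ we then have $\rho_{k}(q)\leq2\delta+\Delta\eps/\delta\leq1/2$. So $ES_{z}\leq1$ by (\ref{mean}). Since $1-w\phi_{z}\leq\lambda(1+E_{q}^{\omega}S_{z})$, we may use $y=2\lambda$ in (\ref{upper}).

For $x\geq0$ and $0<u'\leq1$ we have $\log(1+x)\leq\log(1/u')+u'x$. Taking $u'=e^{-\beta'/\eps}$ gives
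\[
L(q,\lambda)\leq\beta'+\lambda\left(4\delta+2\Delta\eps u'/\delta\right).
\]
Let $\beta'\uparrow\beta$, or put $\beta'=0$ if $\beta=0$. By (\ref{theta}),
\begin{equation}\label{astar}
a^{\ast}\leq16\Delta\theta+\theta/2\leq17\Delta\theta.
\end{equation}

Next let $q$ be any point of $F$, and write $\delta=x\theta$. Since $1-w\phi_{z}\geq s$, equation (\ref{rec}) shows that $1/\phi_{v}$ is at least $1+s\delta$ at a correct pointer and at least $s/\delta$ at a wrong one. Therefore
\[
L(q,\lambda)-\beta\geq s\delta/4+\eps\log(su/\delta).
\]
Choose $\lambda$ so that $s=\eps/(2\theta)\leq1/2$. Then $\lambda\leq2s=\eps/\theta$, so the left side is at most $\lambda a^{\ast}\leq17\Delta\eps$. Dividing by $\eps$ and using (\ref{theta}), we find
\[
x/8-\log(2e\Delta x)\leq17\Delta.
\]
The left side tends to infinity as $x\rightarrow0$ and as $x\rightarrow\infty$. So for some $C=C(\Delta)>1$,
\begin{equation}\label{Floc}
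F\subset\{q:\theta/C<1-q<C\theta\}.
\end{equation}
If $\beta=0$ then $\theta=\sqrt{\eps}$, and for small $\eps$ every $q\in F$ has $\rho_{k}(q)\leq(2+\Delta)C\sqrt{\eps}<1$. Thus (\ref{cond}) holds in all cases, and Proposition \ref{select} gives the theorem.
\end{proof}

\subsection{The Entropy Threshold is Sharp on Trees}

Because of the constant $C$, Theorem \ref{power} does not separate $\bar{q}$ from $p$ when $\gamma$ is near $1$. For that we use the following test.

\begin{lemma}\label{test}
Let $0<\gamma<1$, let $J\subset(0,1)$ be a compact interval, and let $\lambda_{0},c>0$. Suppose that, for all $q\in J$,
\begin{equation}\label{hyp}
L(q,\lambda_{0})<\beta\qquad\text{and}\qquad E\frac{g_{v}'}{1-wg_{v}}\leq-c
\end{equation}
for all $\lambda\geq\lambda_{0}$ and all route nodes, where the prime denotes $\partial/\partial q$. Then no interior point $q$ of $J$ with $q\geq p-\eta$ belongs to $F$. Here $\eta>0$ depends only on $p,\Delta,\gamma,J,\lambda_{0}$ and $c$.
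\end{lemma}

\begin{proof}
We have $h-\beta\geq(1-\gamma)\eps\log(1/\eps)$. So (\ref{bounds}) supplies a constant $a_{0}>0$ with $D(q,\beta)\geq a_{0}$ for all $q$. It also supplies $\lambda_{1}>\lambda_{0}$ with $L\leq\lambda_{1}a_{0}/2$ on $J\times(0,\infty)$. Since $\partial K(p,q)/\partial q=(q-p)/(q\delta)$, we can choose $\eta$ so that this derivative is at least $-ce^{-\lambda_{1}}/2$ for $q\geq p-2\eta$. By (\ref{Ld}) and (\ref{hyp}),
\[
\frac{\partial L_{d}}{\partial q}\geq\frac{c}{2}e^{-\lambda_{1}}\qquad\text{for }q\in J,\ q\geq p-2\eta,\ \lambda_{0}\leq\lambda\leq\lambda_{1}.
\]

Let $q\geq p-\eta$ be interior to $J$, and take $r\in J$ with $p-2\eta\leq r<q$. For some $\kappa>0$ we have $L(r,\lambda)\leq L(q,\lambda)-2\kappa$ on $[\lambda_{0},\lambda_{1}]$. Choose $\beta'<\beta$ exceeding both $\beta-\kappa$ and $L(r,\lambda_{0})$. Treating the ranges $\lambda\leq\lambda_{0}$, $\lambda_{0}\leq\lambda\leq\lambda_{1}$ and $\lambda\geq\lambda_{1}$ in turn, we get
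\[
a^{\ast}\leq D(r,\beta')\leq\max\{0,\ D(q,\beta)-\kappa/\lambda_{1},\ a_{0}/2\}.
\]
The number $D(q,\beta)$ is finite, because $L(q,\lambda_{0})<\beta$. So $a^{\ast}<D(q,\beta)$, and $q\notin F$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{sharp}
Consider a tree sequence with exponent $\gamma$.

(a) If $\gamma\geq1$, then $\bar{q}\rightarrow p$ in probability.

(b) There is a $p_{0}=p_{0}(\Delta)<1$ such that, if $p\geq p_{0}$ and $\gamma<1$, then $P(\bar{q}<p-\eta)\rightarrow1$ for some $\eta=\eta(p,\Delta,\gamma)>0$.

(c) For each $p\geq3/4$ there is a $\gamma_{0}=\gamma_{0}(p,\Delta)<1$ such that the conclusion of (b) holds whenever $\gamma_{0}<\gamma<1$.

In particular, for $p\geq p_{0}$ the equilibrium trust converges to $p$ if and only if $\gamma\geq1$.
\end{theorem}

\begin{proof}
(a) For $\gamma>1$ this follows from Theorem \ref{match}. Let $\gamma=1$, so that $\beta=h$. For any $\lambda_{0}>0$, (\ref{bounds}) shows that $\beta'=L(p,\lambda_{0})$ is less than $h$ and that $D(p,\beta')\leq h/\lambda_{0}$. Hence $a^{\ast}=0$. It also shows that $D(q,h)=0$ only for $q=p$. So $F=\{p\}$, and Proposition \ref{select} applies.

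For the other parts we need the estimates
\begin{equation}\label{der}
|\phi_{z}'|\leq2/s,\qquad|g_{v}'|\leq4/s.
\end{equation}
Suppose that a walk from $z$ is killed with probability $s$ at each back step. Then $\phi_{z}$ is the probability that it reaches the parent of $z$ alive. It attempts at most $1/s$ back steps on average, and so takes at most $2/s$ steps on average. Walks with trusts $q$ and $r$ can be coupled to agree until their first different decision, which has probability at most $|q-r|$ at each step. This proves the first estimate. The second follows since $\sum_{z}|b_{vz}'|\leq2$.

(b) We take $\eps$ small in terms of $\Delta$. If $\gamma\leq3/4$, Theorem \ref{power} gives $1-\bar{q}>\eps^{7/8}/C\geq2\eps$ with probability tending to one, as required.

Let $3/4<\gamma<1$. We check (\ref{hyp}) for $J=[1-2\eps,1-\eps/C]$ and $1-e^{-\lambda_{0}}=5\sqrt{\eps}$. For $q\in J$ and $\lambda=\lambda_{0}$,
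\[
E(1-w\phi_{z})\leq s+1-E\alpha_{z}\leq s+1-pq\leq6\sqrt{\eps}.
\]
So (\ref{upper}) gives
\[
L(q,\lambda_{0})\leq24\eps^{3/2}+\eps\log\left(1+6C\Delta/\sqrt{\eps}\right)<\tfrac{3}{4}\eps\log(1/\eps)\leq\beta.
\]
If the pointer at $v$ is correct, then $g_{v}'=-k_{v}^{-1}\sum_{z}\phi_{z}+\delta k_{v}^{-1}\sum_{z}\phi_{z}'$. We use (\ref{der}) together with $E\phi_{z}\geq pq$ and $1\leq1/(1-wg_{v})\leq1/s$. For $q\in J$ and $\lambda\geq\lambda_{0}$ these give
\[
E\frac{g_{v}'}{1-wg_{v}}\leq-p^{2}q+\frac{2\delta+4\eps}{s^{2}}\leq-p^{2}q+\frac{8}{25}\leq-\frac{1}{2}.
\]
So Lemma \ref{test} applies, and we may take its $\eta$ to be less than $\eps$. By (\ref{Floc}), a point $q\geq p-\eta$ of $F$ would be interior to $J$. Hence $F\subset(0,p-\eta)$. The result follows from (\ref{astar}) and Proposition \ref{select}.

(c) For $w\leq1/2$, equations (\ref{rec}) and (\ref{der}) give $\phi_{z}=\alpha_{z}+O(w)$ and $\phi_{z}'=\alpha_{z}'+O(w)$, with absolute constants. Put $m_{v}=E\alpha_{v}$, which is $pq+\eps\delta/k_{v}$ at a branch node and $1$ at a leaf. Since $Eb_{vz}=(1-m_{v})/k_{v}$, we obtain
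\begin{equation}\label{G}
E\frac{g_{v}'}{1-wg_{v}}=G_{v}'(q)+O(w),\qquad G_{v}=\frac{1-m_{v}}{k_{v}}\sum_{z}m_{z}.
\end{equation}

We claim that $G_{v}'(p)<0$. At $q=p$ we have $m_{v}'=p-\eps/k_{v}\geq2p-1$ and $1-m_{v}=\eps(1+m_{v}')$. As $p\geq3/4$,
\[
\frac{1-m_{v}}{m_{v}'}\leq\frac{2p\eps}{2p-1}\leq p.
\]
Every child has $m_{z}>p^{2}\geq pm_{z}'\geq0$. Hence $(1-m_{v})m_{z}'<m_{v}'m_{z}$, which proves the claim.

Only finitely many functions $G_{v}$ are possible. So for some $c>0$ all of them satisfy $G_{v}'\leq-2c$ on a compact interval $J$ with $p$ in its interior. By (\ref{G}), the second inequality of (\ref{hyp}) holds once $\lambda_{0}$ is large. Fix such a $\lambda_{0}$. By (\ref{bounds}) we can shrink $J$ around $p$ so that $L(q,\lambda_{0})\leq h-c_{1}$ on $J$, for some $c_{1}>0$. Also by (\ref{bounds}), there is a $c_{2}>0$ with $D(q,\beta)\geq c_{2}$ outside the interior of $J$. All these choices depend only on $p$ and $\Delta$.

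Now $h-\beta\leq(1-\gamma)\log\Delta$, which is less than $\min(c_{1},\lambda_{0}c_{2})$ when $\gamma$ is close enough to $1$. Then (\ref{hyp}) holds. Using the trust $p$ in the definition of $a^{\ast}$ gives $a^{\ast}\leq(h-\beta)/\lambda_{0}<c_{2}$, so $F$ lies in the interior of $J$. Lemma \ref{test} and Proposition \ref{select} complete the proof.
\end{proof}

Undermatching does require some condition on $p$. Suppose that all route nodes and their children have degree $k+1$. Then $G_{v}=m(1-m)$, with $m=p^{2}+\eps^{2}/k$ at $q=p$. If this number exceeds $1/2$, as it does on a line for every $p>1/2$, then $G_{v}'(p)<0$ and the proof of (c) is unchanged. If it is less than $1/2$, as it is for $k=2$ and $p<2/3$, then $G_{v}'(p)>0$. The same proof, with $r>q$ in Lemma \ref{test}, then shows that the Searchers trust \textit{more} than $p$ just below the threshold. In both cases matching fails just below $\gamma=1$.

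\subsection{The Two Laws Persist When Trust Depends on Time}

Alpern and Broom (2026) proposed letting a Searcher adjust her trust according to the time elapsed. By tossing all her coins in advance, such a Searcher in effect draws a \textit{plan}. This is a sequence whose $t$th entry tells her to obey or disobey at step $t$, and is ignored if she is then at a leaf. We now allow any distribution over plans as a strategy. With a deadline this game is finite, so it has equilibria.

Let $f$ be the fraction of the first $d$ entries of a plan that say to disobey. Let $\bar{f}$ be its value for a uniformly chosen Searcher at equilibrium.

\begin{theorem}\label{time}
In the game with time-dependent trust the following hold.

(a) With $A$ as in Theorem \ref{match}, on every network with $n\geq Ne^{A\sqrt{d}}$ every equilibrium satisfies $P(|\bar{f}-(1-p)|>A/\sqrt{d})\leq\eta$.

(b) There are $p_{2}<1$ and $C'$, depending only on $\Delta$, such that for every tree sequence with $p\geq p_{2}$, $\gamma\leq1$ and $n\rightarrow\infty$,
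\[
P\left((1-p)^{(1+\gamma)/2}/C'\leq\bar{f}\leq C'(1-p)^{(1+\gamma)/2}\right)\rightarrow1.
\]
\end{theorem}

\begin{proof}
Lemma \ref{game} holds, with the same proof, for sets $B$ of plans. Constant trusts remain available as deviations.

(a) Take $y=22/\eta$ as before. The second bound in (\ref{good}) and Lemma \ref{game}(ii) give $P(M>d)\leq2/y$. When $M=d$, every winner has $f=1-\hat{p}$. By the third bound in (\ref{good}), plans with $|f-\eps|\leq A/\sqrt{d}$ therefore win an expected share of at least $1-3/y$. Now apply Lemma \ref{game}(i).

(b) Let $\theta=\eps^{(1+\gamma)/2}$ and $a=18\Delta\theta$. Take $p_{2}\geq p_{1}$ large enough that $a\leq1/8$. Condition (\ref{cond}) and the bound (\ref{astar}) concern only constant trusts, and were proved in Theorem \ref{power}. So by Lemmas \ref{tails}(ii) and \ref{game}(ii), with probability tending to one the winners have $S\leq ad$.

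A winner makes $d$ first traversals of route edges and $2S$ other steps. On the first traversals she disobeys only at wrong pointers. Hence, with probability tending to one, every winner has $f\leq2a+2\eps\leq54\Delta\theta$.

For the lower bound, fix a plan with $f\leq c\theta$, where $c>0$ will be chosen below. Put $d'=\lfloor(1-2a)d\rfloor$, and let $j$ be the number of wrong pointers at $v_{1},\dots,v_{d'}$. We may restrict attention to the event $|j-\eps d'|\leq d^{2/3}$, whose probability tends to one. On this event $\eps d/2\leq j\leq ad$ for large $d$.

Suppose that the Searcher arrives with $S\leq ad$. For $i\leq d'$ she first crosses the $i$th route edge at step $i+2\sigma_{i}\leq d$, where $\sigma_{i}\leq ad$ counts her back steps so far. If the pointer at $v_{i}$ is wrong, the plan must say to disobey at that step. So the positions of the $j$ wrong pointers can be recovered from $j$ of these entries of the plan, together with a nondecreasing list of $j$ integers in $[0,ad]$. Any given set of $j$ pointers is all wrong with probability $\eps^{j}$. The probability that she arrives with $S\leq ad$ and that $j$ takes a given value is thus at most
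\[
\binom{\lfloor c\theta d\rfloor}{j}\binom{\lfloor ad\rfloor+j}{j}\eps^{j}\leq\left(\frac{2e^{2}c\theta a\eps d^{2}}{j^{2}}\right)^{j}\leq(c_{3}\eps^{\gamma})^{j},
\]
where $c_{3}=144e^{2}\Delta c$. Take $c_{3}<1$, and sum over $j$ and over the $n$ Searchers. Since $\beta\leq\gamma\eps\log(e\Delta/\eps)$, the logarithm of the total is at most
\[
\eps d\left(\log(e\Delta)+2a\log(1/\eps)+\tfrac{3}{4}\log c_{3}\right)+o(d).
\]
We have $a\log(1/\eps)\leq18\Delta$, so the bracket is negative for a small enough $c=c(\Delta)$. It follows that plans with $c\theta<f\leq54\Delta\theta$ win an expected share tending to one. Lemma \ref{game}(i) gives the result.
\end{proof}

\section{Conclusions}

On a long journey, the amount of competition needed for probability matching is set by the entropy of the advice. A crowd somewhat larger than $N$ matches on any network of bounded degree with a unique shortest route. On trees with sufficiently reliable pointers, no crowd of size $N^{\gamma}$ with $\gamma<1$ does so. Such crowds undermatch, and as $\gamma$ goes from $0$ to $1$ their rate of disobedience falls from order $\sqrt{1-p}$ to $1-p$. The tendency to trust more than $p$, found on the star, is thus reversed. For growing crowds, letting trust depend on time does not change these orders of magnitude.

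Some questions remain. We have not computed $p_{0}(\Delta)$. For lower reliabilities we have located the equilibrium trust only in the cases covered by Theorem \ref{root} and for $\gamma$ near or above $1$. In particular, we do not know whether Searchers on a line undermatch for every $p>1/2$ and every $\gamma<1$. For networks with cycles we have proved only that a crowd above the threshold is sufficient. A Searcher there may be able to go around a wrong pointer, which could change the exponent in (\ref{law}). Finally, our Searchers may have a clock but do not remember where they have been. It would be interesting to know how much of the threshold survives when they do.

\section*{References}

\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Alpern, S. (2023). The faulty satnav (GPS) problem. \textit{Theoretical Computer Science}. Preprint version arXiv:2111.09093.
\item Alpern, S. and Broom, M. (2026). Competitive search with a faulty satnav (GPS): when probability matching is rational. arXiv:2605.19440.
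\item Alpern, S. and Howard, J. V. (2017). Winner-take-all games: the strategic optimisation of rank. \textit{Operations Research} 65.
\item Baum, W. M. (1974). On two types of deviation from the matching law: bias and undermatching. \textit{Journal of the Experimental Analysis of Behavior} 22.
\item Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. \textit{Mathematics of Operations Research} 5.
\item Boczkowski, L., Feige, U., Korman, A. and Rodeh, Y. (2021). Navigating in trees with permanently noisy advice. \textit{ACM Transactions on Algorithms} 17.
\item Brennan, T. J. and Lo, A. W. (2011). The origin of behavior. \textit{Quarterly Journal of Finance} 1.
\item Comets, F., Gantert, N. and Zeitouni, O. (2000). Quenched, annealed and functional large deviations for one-dimensional random walk in random environment. \textit{Probability Theory and Related Fields} 118.
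\item Duvocelle, B., Flesch, J., Staudigl, M. and Vermeulen, D. (2022). A competitive search game with a moving target. \textit{European Journal of Operational Research} 303.
\item Fonio, E. et al (2016). A locally-blazed ant trail achieves efficient collective navigation despite limited information. \textit{eLife} 5.
\item Fretwell, S. D. and Lucas, H. L. (1969). On territorial behavior and other factors influencing habitat distribution in birds. \textit{Acta Biotheoretica} 19.
\item Glicksberg, I. L. (1952). A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \textit{Proceedings of the American Mathematical Society} 3.
\item Greven, A. and den Hollander, F. (1994). Large deviations for a random walk in random environment. \textit{Annals of Probability} 22.
\item Karamched, B. R. (2026). Entropic collapse and extreme first-passage times in discrete ballistic transport. arXiv:2601.03622.
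\item Kelly, J. L. (1956). A new interpretation of information rate. \textit{Bell System Technical Journal} 35.
\item Lawley, S. D. (2020). Extreme first passage times for random walks on networks. arXiv:2008.04496.
\item Nakai, T. (1986). A search game with one object and two searchers. \textit{Journal of Applied Probability} 23.
\item Nakajima, Y. (2026). The shared discovery paradox: how a one-answer rule turns better information into worse search. arXiv:2607.18045.
\item Roughgarden, T. (2015). Intrinsic robustness of the price of anarchy. \textit{Journal of the ACM} 62.
\item Wolfe, J. P. and Plotkin, J. B. (2026). Competitive exploration in structured environments. arXiv:2610.34643.
\end{list}

\end{document}
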